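# Efficient Adaptive Off-Policy Inference for Misspecified M-Estimators by Pooling Propensities over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance stabilization gives normal limits for misspecified $M$-estimators on bandit data, even when the treatment policy does not converge. However, it divides each observation by the propensity of its own round. It therefore needs overlap in every round, and it can be arbitrarily inefficient when the policy oscillates. We show that in an experiment of length $T$, for any $\ell=o(T)$, the policy of each round can be replaced by the average policy over a window of $\ell$ rounds, both in the overlap assumption and in the size of the confidence set. The resulting central limit theorem allows deterministic and non-converging policies of any complexity, and assumes no consistent outcome or variance model. With a suitable randomized tuning, its confidence sets are asymptotically no larger in volume than the oracle variance-stabilized sets, under every design. They attain the semiparametric efficiency bound whenever the window averages converge. We also prove a converse: a procedure that is valid for all designs can guarantee this precision if and only if $\ell=o(T)$.

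## 1 Introduction

Bandit algorithms assign treatments in online platforms, mobile health studies and clinical trials. Because each assignment depends on earlier outcomes, the usual estimators need not be asymptotically normal. Normality survives when the design is stable in the sense of Lai and Wei (1982), but stability can fail as soon as two arms have the same mean (Deshpande et al., 2018; Zhang et al., 2020).

One line of work restores normality by dividing each inverse-propensity-weighted score by its conditional standard deviation (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Zhan et al., 2021). For $M$-estimators, Zhang et al. (2021) treat correctly specified models. Guo and Xu (2025, 2026) allow misspecification when the policies, or their rescaled inverses, converge.

Leiner, Dunn and Ramdas (2025), henceforth LDR, allow both misspecification and non-convergence. Their Theorem 1 gives a standard normal pivot if all propensities are bounded below and the conditional covariance of the score is estimated consistently in each round. They leave efficiency as an open question. Leiner et al. (2026) extend the approach to functionals of nonparametric $M$-estimands. They estimate the conditional variance under an entropy bound on the policy class, with importance ratios of order up to $T^{1/8}$. All of these methods weight an observation by the propensity of the round in which it was collected.

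For non-adaptive data from several logging policies, it is better to weight by the *average* policy (Veach and Guibas, 1995; Agarwal et al., 2017; Kallus et al., 2021). The average policy also determines the efficiency bound in adaptive experiments (Armstrong, 2022). Kato (2021), Zhang and van der Laan (2025) and Shen et al. (2026) study estimators governed by the average design, and the last two papers prove efficiency. Their normal limits require that average to stabilize, together with rate or complexity conditions on nuisance functions. An analyst must thus choose between validity under unstable designs and efficiency under stable ones.

### 1.1 Our Contributions

We construct one estimator with both properties. Fix a window length $\ell=o(T)$. Theorem 1 improves Theorem 1 of LDR, which corresponds to $\ell=1$, in three ways.

1. **Precision.** The confidence set is as small as if the average policy of each window had been used throughout that window. It is asymptotically never larger in volume than the set of LDR, even when their method is given the true outcome regression and the true conditional covariances. It can be smaller by an arbitrary factor, and it is efficient when the window averages converge.
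2. **Overlap.** Only the window averages must be bounded below. Every individual policy may be deterministic.
3. **Nuisance estimation.** We need no external data, variance model, convergence rate or entropy bound on the policies.

Theorem 2 shows that the range $\ell=o(T)$ is sharp.

The difficulty is that a window average is unknown until the window ends, and it depends on the outcomes inside the window. We track its inverse by a predictable recursion. This creates a bias far larger than $T^{-1/2}$. However, the bias is the integral of a known small function against the residual, so it can be estimated accurately from the last $o(T)$ rounds.

Several ingredients come from elsewhere. The matrix recursion (7) is the adaptive whitening rule of Chatterjee and Roychowdhury (1997). We use its telescoping property in the manner of Gibbs and Candès (2021). The weights (5) apply the fixed-information stopping of Lai and Siegmund (1983) separately at each context. The random time scale of Section 4.2 follows Drucker (2013) and Qiao and Valiant (2019).

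### 1.2 Paper Outline

Section 2 defines the target and the estimator. Section 3 states the central limit theorem. Section 4 explains how to choose the predictor and the time scale. Section 5 gives the converse, and Section 6 discusses limitations. Proofs are in the Appendix.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\succeq$ for the positive semidefinite order. The constant $C$ may change between lines but does not depend on $T$. Expectation under a fixed policy $\pi$ is $\mathbb E_\pi$, and $P_ef=\mathbb E_{\pi_e}f$. If $f$ is random, these integrate only over its argument. For a function $f(x,a)$, put
$$f_e(x)=\sum_a\pi_e(a|x)f(x,a),\qquad \|f\|_2^2=\mathbb E\sum_a\|f(X,a)\|^2 .$$
For an integer $n$, $\pi_t^{[n]}$ is the average of the policies over the interval $((j-1)n,jn]$ that contains $t$.

## 2 Problem Setup

In round $t\le T$ we observe $Z_t=(X_t,A_t,Y_t)$. The context $X_t$ lies in a Euclidean space, the action $A_t$ lies in $\{1,\dots,K\}$, and $Y_t=Y_t(A_t)$. The history is $\mathcal H_t$.

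**Assumption 1.** The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. with law $\mathcal P$. Given $\mathcal H_{t-1}$, the law of $Z_t$ is $p(x)\pi_t(a|x)p(y|x,a)$, where the policy $\pi_t$ is $\mathcal H_{t-1}$-measurable.

A *design* is a rule for choosing the policies, and it may depend on $T$. As in the variance estimator of LDR, the analyst can evaluate each logged policy at any context. For a fixed evaluation policy $\pi_e$ and any predictable integrable $f$,
$$\mathbb E[\pi_e(A_t|X_t)f(Z_t)\mid\mathcal H_{t-1}]=P_e[\pi_tf].\tag{1}$$

The parameter is $\theta^\star=\arg\max_{\theta\in\Theta}P_em_\theta$, where $\Theta\subset\mathbb R^d$. Let $H=-P_e\ddot m_{\theta^\star}$. We treat two targets together:

- the whole vector $\theta^\star$, for which we set $\Gamma=I_d$;
- a contrast $\psi=v^\top\theta^\star$ with $v\ne0$, for which we set $\Gamma=v^\top H^{-1}$.

Let $\phi^\star=\Gamma\dot m_{\theta^\star}$. Let $\mu(x,a)$ and $\Sigma(x,a)$ be its conditional mean and covariance. For a policy $\pi$, define the augmented score and its covariance under $\pi$:
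$$\varphi_\pi=\mu_e+\frac{\pi_e}{\pi}(\phi^\star-\mu),\qquad V(\pi)=\mathbb E[\mu_e\mu_e^\top]+\mathbb E\sum_a\frac{\pi_e(a|X)^2}{\pi(a|X)}\Sigma(X,a).\tag{2}$$

**Choice of estimator.** The score of LDR is $\varphi_{\pi_t}$ with $\mu$ replaced by a prediction. Let $V_t$ be its conditional covariance. Up to sign and negligible terms, their pivot is $\sqrt T\Lambda_{\rm stab}H(\hat\theta-\theta^\star)$, where
$$\Lambda_{\rm stab}=\frac1T\sum_{t=1}^TV_t^{-1/2}.$$
The volume of the confidence ellipsoid is proportional to $1/\det\Lambda_{\rm stab}$. For a contrast, the stabilized interval likewise has length proportional to $1/\Lambda_{\rm stab}$. We call this matrix the *precision*.

Cut time into $\lfloor T/\ell\rfloor$ consecutive *windows* of length $\ell$, and let $\bar\pi_j$ be the average policy in window $j$. We aim for the precision
$$\Lambda_\ell=\frac1{\lfloor T/\ell\rfloor}\sum_jV(\bar\pi_j)^{-1/2}.\tag{3}$$

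**Pooled estimator.** There are two integer tuning parameters, satisfying
$$L\to\infty,\qquad \ell\text{ divides }n,\qquad \sqrt T\le n\le T/L^5 .\tag{4}$$
We allow $n$ to be random and independent of the data. Let $T_0$ and $T_1$ be the smallest and largest multiples of $nL^4$ in $[T/\sqrt L,\;T-T/\sqrt L]$. The *main stage* is $(T_0,T_1]$, and its length $N$ satisfies $N/T\to1$.

The rounds before and after the main stage are used to estimate $P_e$. Put $\nu=T/L$. For an interval $\mathcal I$ of rounds, let $\Pi_t=\sum_{i\in\mathcal I,\,i\le t}\pi_i$ and, with $0/0=0$,
$$q_t=\frac{\min(\Pi_t,\nu)-\min(\Pi_{t-1},\nu)}{\pi_t},\qquad \hat P_{\mathcal I}f=\frac1\nu\sum_{t\in\mathcal I}\pi_e(A_t|X_t)\,q_t(X_t,A_t)f(Z_t).\tag{5}$$
Write $\hat P_1$ for $\mathcal I=(0,T_0]$ and $\hat P_2$ for $\mathcal I=(T_1,T]$.

*Step 1 (pilot).* Let $\tilde\theta$ be a measurable maximizer of $\hat P_1m_\theta$, which we assume exists, and let $\hat H=-\hat P_1\ddot m_{\tilde\theta}$. Let $\hat\Gamma$ be $I_d$ or $v^\top\hat H^{-1}$, according to the target, and put $\phi=\hat\Gamma\dot m_{\tilde\theta}$. Fit any predictor $h(x,a)$ of $\phi$ on the first $T_0$ rounds, and put $r=\phi-h$.

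*Step 2 (main stage).* Starting from $k_{T_0+1}\equiv1$, define functions of $(x,a)$ and scores by
$$k_{t+1}=k_t+\frac{1-\pi_tk_t}{nL},\qquad \xi_t=h_e(X_t)+\pi_e(A_t|X_t)\,k_t(X_t,A_t)\,r(Z_t).\tag{6}$$
Cut the main stage into $B$ *blocks* of length $nL^2$, and let $\hat Q_b$ be the average of $\xi_t\xi_t^\top$ over block $b$. Starting from $W_1=I$, set
$$W_{b+1}=W_b+\frac{I-W_b\hat Q_bW_b}{L},\qquad \hat\Lambda=\frac1B\sum_{b=1}^BW_b .\tag{7}$$

*Step 3 (correction).* Draw independent $\varepsilon_t$, uniform on $\{0,2\}$. With $b(t)$ the block containing $t$, and sums over the main stage, let
$$D(x,a)=\frac1N\sum_t\varepsilon_t\{1-\pi_t(a|x)k_t(x,a)\}W_{b(t)},\qquad U=\frac1N\sum_tW_{b(t)}\xi_t+\hat P_2[Dr].\tag{8}$$
The estimator is $\hat\theta=\tilde\theta+\hat H^{-1}\hat\Lambda^{-1}U$ for the whole vector, and $\hat\psi=v^\top\tilde\theta+U/\hat\Lambda$ for a contrast. The inverses exist with probability tending to one.

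The function $k_t$ tracks the inverse of the recent average policy. The scores $\xi_t$ are not conditionally centered, and $\hat P_2[Dr]$ removes their accumulated bias. The multipliers $\varepsilon_t$ make the observable second moment of $\xi_t$ the correct variance, even when $h$ is inconsistent. The computation takes $O(T^2)$ policy evaluations.

## 3 Main Results

**Assumption 2 (Regularity).**

1. The point $\theta^\star$ is interior to $\Theta$, and $\sup_{\|\theta-\theta^\star\|\ge\epsilon}P_em_\theta<P_em_{\theta^\star}$ for each $\epsilon>0$.
2. The class $\{m_\theta\}$ has finite $L_2(P_e)$ bracketing numbers.
3. On a ball around $\theta^\star$, $m_\theta$ is three times differentiable, $\|\dddot m_\theta\|$ has an envelope in $L_2(P_e)$, and $P_e\|\dot m_\theta\|^4$ is bounded.
4. $P_e\dot m_{\theta^\star}=0$, $P_e\|\ddot m_{\theta^\star}\|^2<\infty$, and $H$ is positive definite.

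These are the conditions on the objective used by LDR, with the interior point made explicit.

**Assumption 3 (Nondegeneracy).** The matrix $V(\pi)$ is nonsingular for the uniform policy.

This is their eigenvalue condition with the true regression as predictor. Since $\pi\le1$, it bounds $V(\pi)$ below uniformly over all policies.

**Assumption 4 (Window overlap).** There is a constant $c>0$ such that, with probability tending to one, $\bar\pi_j(a|x)\ge c$ for all $j$, $a$ and $x$.

The lower bound on every $\pi_t$ in LDR implies Assumption 4 for every $\ell$. The estimator does not use $c$.

**Assumption 5 (Predictor).** With probability tending to one, $P_e\|h\|^4\le C$.

The next lemma replaces inverse propensity weighting when individual propensities may vanish.

**Lemma 1.** *Let $\mathcal I=(t_0,t_1]$, and suppose that $\sum_{t\in\mathcal I}\pi_t(a|x)\ge\nu$ for all $(x,a)$, almost surely. If $f\in L_2(P_e)$ is determined at time $t_0$, then, conditionally on the past at that time,*
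$$\mathbb E\|\hat P_{\mathcal I}f-P_ef\|^2\le P_e\|f\|^2/\nu .$$

Our precision guarantee involves the discrepancy between two time scales,
$$R_T^2=\frac1T\sum_{T_0<t\le T_1}\big\|\pi_t^{[n]}-\pi_t^{[nL^4]}\big\|_2^2 .$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(a) Under (4) and Assumption 5, for the respective targets,*
$$\sqrt T\,\hat\Lambda\hat H(\hat\theta-\theta^\star)\overset d\to N(0,I_d),\qquad \sqrt T\,\hat\Lambda(\hat\psi-\psi)\overset d\to N(0,1).$$
*With probability tending to one, the eigenvalues of $\hat\Lambda$ lie in a fixed compact subset of $(0,\infty)$.*

*(b) If in addition $P_e\|h-\mu\|^2\overset p\to0$ and $R_T\overset p\to0$, then*
$$\hat\Lambda=\frac1N\sum_{T_0<t\le T_1}V\big(\pi_t^{[nL^4]}\big)^{-1/2}+o_p(1)\;\succeq\;\Lambda_\ell-o_p(1)I .$$

*(c) For every $\ell=o(T)$, the choices of $h$, $L$ and $n$ in Section 4 satisfy all the conditions of (a) and (b). They require no knowledge of $\mathcal P$ or of the design.*

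The comparison with variance stabilization rests on concavity.

**Proposition 1.** *On policies bounded away from zero, the maps $\pi\mapsto V(\pi)^{-1}$ and $\pi\mapsto V(\pi)^{-1/2}$ are concave in the semidefinite order. Moreover, replacing $\mu$ in $\varphi_\pi$ by any $h\in L_2(P_e)$ gives a second moment that is at least $V(\pi)$.*

**Corollary 1.** *Under Assumptions 1–4, with the choices of Section 4, the following hold.*

*(i) Under every design with propensities bounded below, $\hat\Lambda\succeq\Lambda_{\rm stab}-o_p(1)I$, whichever predictions are used in $\Lambda_{\rm stab}$.*

*(ii) Suppose that the average over $j$ of $\|\bar\pi_j-p\|_2^2$ tends to zero in probability, for a possibly random policy $p\ge c$. Then $\hat\Lambda-V(p)^{-1/2}\overset p\to0$. If $p$ is fixed and nonrandom, then*
$$\sqrt T(\hat\theta-\theta^\star)\overset d\to N\big(0,H^{-1}V(p)H^{-1}\big).$$

The last covariance is the efficiency bound; see Theorem 2 with $J=1$. The policies themselves need not converge.

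### An illustration: UCB with tied arms

Take two arms with bounded rewards, equal means and common variance $s^2>0$. Let $\pi_e$ be uniform and $m_\theta=-(y-\theta)^2/2$. Then $V(\pi)=s^2/\{4\pi(1)\pi(2)\}$.

Let $N_a$ and $\bar Y_a$ be the count and sample mean of arm $a$. The design plays the arm with the larger index $\bar Y_a+\sqrt{2\log t/N_a}$ with probability $1-\kappa$, where $0\le\kappa<1/2$. Its allocation is asymptotically balanced, as Kalvit and Zeevi (2021) showed for $\kappa=0$. We need a rate.

Put $\delta_T=\sqrt{\log\log T/\log T}$. By the law of the iterated logarithm, uniformly over $\sqrt T\le t\le T$, each index exceeds the common mean by $\{1+O_p(\delta_T)\}\sqrt{2\log t/N_a}$. Hence the less sampled arm leads whenever $N_1-N_2$ is outside a band of width $O_p(\delta_TT)$. Outside that band the drift of $N_1-N_2$ points toward zero, and its martingale part is uniformly $O_p(\sqrt T)$. Considering the last visit to the band gives $\max_{t\le T}|N_1-N_2|=O_p(\delta_TT)$. Therefore
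$$\max_{t\le T}\Big|\sum_{i\le t}\{\pi_i(1)-\tfrac12\}\Big|=O_p(\delta_TT).$$

With $\ell=\lceil T/(\log T)^{1/4}\rceil$, all window averages converge uniformly to $1/2$. The pooled estimator thus has asymptotic variance $s^2$. The stabilized estimator with the true regression has asymptotic variance $s^2/\{4\kappa(1-\kappa)\}$. The ratio is about $5.3$ at $\kappa=0.05$ and is unbounded as $\kappa\to0$. At $\kappa=0$ the theorem of LDR does not apply, while Theorem 1 does.

## 4 Strategies for Choosing the Predictor and the Time Scale

Coverage holds for any choices satisfying (4) and Assumption 5. This section gives choices that also guarantee precision.

### 4.1 Using a consistent predictor

Any $L_2$-consistent predictor that satisfies Assumption 5 will do, and one always exists. Take nested finite partitions $\mathcal C_1,\mathcal C_2,\dots$ of the space of pairs $(x,a)$ that generate its Borel sets. Use a partition whose index tends to infinity and which has at most $\log T$ cells. On a cell $E$, set
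$$h=\hat P_1[\phi\mathbf 1_E]/\hat P_1\mathbf 1_E\quad\text{if }\hat P_1\mathbf 1_E\ge(\log T)^{-2},\qquad h=0\quad\text{otherwise}.$$

**Proposition 2.** *Under Assumptions 1–4 and (4), this predictor satisfies $P_e\|h-\mu\|^4\overset p\to0$.*

### 4.2 Using a random time scale

A design can oscillate at any given scale, but it cannot oscillate at most scales at once. Let $n_0=\ell\lceil\sqrt T/\ell\rceil$, and let $L$ be the largest integer with $n_0L^{4L+1}\le T$. Put $n_j=n_0L^{4j}$. Draw $n$ uniformly from $\{n_0,\dots,n_{L-1}\}$, independently of the data.

**Proposition 3.** *If $\ell=o(T)$, these choices satisfy (4), and $\mathbb ER_T^2\le1/L$ under every design.*

## 5 Optimality Results

We now ask whether longer windows, or a different method, could do better. Consider a contrast $\psi$, and write $\sigma(\pi)=V(\pi)^{1/2}$.

A *procedure* maps the log $(Z_t,\pi_t)_{t\le T}$ and independent random numbers to a pair $(\hat\psi,\hat\Lambda)$. It sees the policies that were used, but not the rule that produced them.

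A *local alternative* multiplies $p(x)$ by $1+\tau s_0(x)/\sqrt T$ and $p(y|x,a)$ by $1+\tau s_1(x,a,y)/\sqrt T$. Here $\tau\in\mathbb R$, the functions $s_0,s_1$ are bounded, $\mathbb Es_0=0$, and $\mathbb E[s_1|X,A]=0$. Write $\psi_T$ for the resulting target.

Fix $c_0\in(0,1/K)$, and call a design *randomized* if $\pi_t\ge c_0$ always. A procedure is *valid* if
$$\sqrt T\,\hat\Lambda(\hat\psi-\psi_T)\overset d\to N(0,1)$$
under every sequence of randomized designs and every local alternative. The pooled estimator with the choices of Section 4 is valid (Appendix B.7).

Let $0=u_0<\dots<u_J=1$, and let $p_1,\dots,p_J\ge c_0$ be nonrandom policies. A randomized design $\mathsf D$ has *phases* $(u_i,p_i)$ if its average policy over $(u_{i-1}T,u_iT]$ converges to $p_i$ in $\|\cdot\|_2$, in probability. Put
$$\Lambda(\mathsf D)=\sum_{i=1}^J\frac{u_i-u_{i-1}}{\sigma(p_i)} .$$
By Theorem 1(b), the pooled estimator attains this value when the window averages converge within each phase. Let $\mathsf D_j$ be the design that follows $\mathsf D$ until time $u_jT$ and uses $p_j$ afterwards. It has $j$ phases, and $\mathsf D_J=\mathsf D$.

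**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that a valid procedure satisfies $\hat\Lambda\ge\Lambda(\mathsf D_j)-o_p(1)$ under $\mathsf D_j$ for every $j<J$. Then, under $\mathsf D$, $\hat\Lambda$ is tight and every limit point of its distribution has mean at most $\Lambda(\mathsf D)$.*

*For $J=1$, only validity under $\mathsf D$ is needed, and $\mathsf D$ need not be randomized.*

The case $J=1$ is a version of the known efficiency bound (Armstrong, 2022; Shen et al., 2026). For $J\ge2$, the theorem says that a gain on one phase design must be paid for on a design with fewer phases.

**Corollary 2.** *Let Assumptions 1–3 hold, and suppose that $\sigma$ is not constant on the policies bounded below by $c_0$. Let $1\le\ell\le T$. There is a valid procedure with $\hat\Lambda\ge\Lambda_\ell-o_p(1)$ under every randomized design if and only if $\ell=o(T)$.*

In particular, no valid procedure attains the efficiency bound of the overall average policy under all designs.

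## 6 Conclusion

Propensities can be pooled over any sublinear number of rounds without losing validity, and no further. Three questions remain.

**Vanishing exploration.** Assumption 4 allows zero propensities, but it does not allow window averages that tend to zero. It is therefore not comparable with the decaying overlap conditions of Bibaut et al. (2021) and Leiner et al. (2026).

**Finite samples.** The results are asymptotic, and we report no simulations. The scales in (4) were chosen to keep the proofs short. With the choice of Section 4.2, $L$ grows slowly and the error bounds decay slowly. A faster, non-randomized construction would be useful.

**Known algorithms.** Theorem 2 concerns normal pivots computed from the log. It does not restrict methods that use the assignment rule itself or report other kinds of confidence sets.

## Appendix A: Preliminaries

**Fact 1** (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Let $(\chi_{T,t})$ be an array of martingale differences in a fixed dimension. Suppose that the sum of their conditional covariances converges in probability to a constant matrix $\Omega$, and that $\sum_t\mathbb E\|\chi_{T,t}\|^4\to0$. Then $\sum_t\chi_{T,t}\overset d\to N(0,\Omega)$.

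**Fact 2** (van der Vaart, 1998, Example 6.5 and Theorem 6.6). Suppose that under $\mathbb P_T$ the pair $(Y_T,\log d\mathbb Q_T/d\mathbb P_T)$ converges in distribution to $(Y,\lambda)$, with $\lambda\sim N(-w/2,w)$. Then $\mathbb P_T$ and $\mathbb Q_T$ are mutually contiguous. Under $\mathbb Q_T$, $Y_T$ converges to the law $E\mapsto\mathbb E[\mathbf 1_E(Y)e^\lambda]$.

**Fact 3** (Bhatia, 1997, Chapter V). The square root is monotone and concave on positive semidefinite matrices.

## Appendix B: Deferred Proofs

We enlarge $\mathcal H_t$ to include $n$ and the multipliers up to time $t$. This preserves (1). All bounds below are uniform over $n$ satisfying (4).

We also modify the design so that it becomes uniform after the first window that violates the bound in Assumption 4. This changes the log with probability tending to zero. Since $c\le1/K$, the modified design has at most one such window. Hence every interval $\mathcal I$ satisfies
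$$\sum_{t\in\mathcal I}\pi_t(a|x)\ge c(|\mathcal I|-3\ell)\quad\text{for all }(x,a).\tag{9}$$
For large $T$, Lemma 1 therefore applies to $\hat P_1$ and $\hat P_2$. Also, the average policy over any interval of length at least $nL^2$ is at least $c/2$. Finally, (4) gives $L\le T^{1/10}$ and $\nu\ge T^{9/10}$.

### B.1 Proof of Theorem 1

Part (c) follows from Propositions 2 and 3. Parts (a) and (b) use three lemmas, proved at the end of this subsection. Write $g=P_e\phi$, and let $\langle\cdot\rangle_b$ denote the average over block $b$. An *epoch* is an interval $((j-1)nL^4,jnL^4]$ in the main stage. It consists of $L^2$ blocks.

**Lemma 2.** *We have $g+\hat\Gamma\hat H(\tilde\theta-\theta^\star)=o_p(T^{-1/2})$. The quantities $\|g\|$, $(P_e\|\phi-\phi^\star\|^2)^{1/2}$ and $\hat P_1\|\phi-\phi^\star\|$ are $O_p(\nu^{-1/2})$. With probability tending to one, $P_e\|\phi\|^4\le C$.*

**Lemma 3.** *Let $p_b$ be the average policy of the epoch containing block $b$, and let $\Delta_b=\langle|\pi^{[n]}-p_b|\rangle_b$. Uniformly in $t$, $b$, $x$ and $a$, we have $0\le k_t\le C$ and*
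$$|\langle\pi k\rangle_b-1|\le\frac CL,\qquad \langle\pi k^2\rangle_b\ge\frac1{\langle\pi\rangle_b}-\frac CL,\qquad \Big|\langle\pi k^2\rangle_b-\frac1{p_b}\Big|\le C\Big(\frac1L+\Delta_b\Big).$$

**Lemma 4.** *Let $\rho\in(0,1)$ and $L\ge2\rho^{-3}$. Suppose that $\rho^2I\preceq\hat Q_b\preceq\rho^{-2}I$ for all $b\le B$. Then $\rho I\preceq W_b\preceq\rho^{-1}I$ for all $b\le B+1$. Moreover, for any epoch and any $S$ with $\rho^2I\preceq S\preceq\rho^{-2}I$,*
$$\frac1{L^2}\sum_b\|W_b-S^{-1/2}\|^2\le C\Big(\frac1L+\frac1{L^2}\sum_b\|\hat Q_b-S\|\Big),$$
*where the sums run over the blocks of the epoch.*

We condition on $\mathcal H_{T_0}$ and work on the event that $P_e\|\phi\|^4+P_e\|h\|^4\le C$. Then $\mathbb E[\|\xi_t\|^4\mid\mathcal H_{t-1}]\le C$ by (1) and Lemma 3.

**Second moments.** Let $Q_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal H_{t-1}]$. By (1),
$$\langle Q\rangle_b=P_e[h_eh_e^\top]+P_e\big[\langle\pi k\rangle_b(h_er^\top+rh_e^\top)\big]+P_e\big[\langle\pi k^2\rangle_b\,\pi_e\,rr^\top\big].\tag{10}$$
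Let $V_h(\pi)$ be the same expression with $\langle\pi k\rangle_b$ replaced by $1$ and $\langle\pi k^2\rangle_b$ by $1/\pi$. It is the second moment of $h_e+(\pi_e/\pi)r$ under $\pi$. By Lemma 2, replacing $\phi$ by $\phi^\star$ changes it by $o_p(1)$, uniformly over $\pi\ge c/2$.

Lemma 3 and Proposition 1 now give, uniformly in $b$,
$$CI\succeq\langle Q\rangle_b\succeq V_h(\langle\pi\rangle_b)-\frac CLI\succeq V(\langle\pi\rangle_b)-o_p(1)I .$$
By orthogonality of martingale differences and $n^2\ge T$,
$$\mathbb E\sum_b\|\hat Q_b-\langle Q\rangle_b\|^2\le\frac{CB}{nL^2}\le\frac{CT}{n^2L^4}\le\frac C{L^4}.\tag{11}$$
By Assumption 3, the hypothesis of Lemma 4 thus holds for a fixed $\rho$, with probability tending to one. This proves the eigenvalue claim.

Summing (7), and using $B\ge L^3/2$ for large $T$, gives
$$\frac1B\sum_bW_b\hat Q_bW_b=I+\frac LB(W_1-W_{B+1})\overset p\to I .$$
Together with (11), this yields
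$$\frac1N\sum_tW_{b(t)}Q_tW_{b(t)}\overset p\to I.\tag{12}$$

**The correction term.** Split $D=D'+D''$ according to $\varepsilon_t=1+(\varepsilon_t-1)$, and work on the event that the $W_b$ are bounded. Then
$$D'=\frac1B\sum_b(1-\langle\pi k\rangle_b)W_b=O(1/L)$$
uniformly in $(x,a)$. The data, $k_t$ and $W_b$ do not depend on the multipliers. Conditionally on them, $\mathbb E\|D''(x,a)\|^2\le C/N$. Hence $P_e\|Dr\|^2=O_p(L^{-2})$.

The function $Dr$ is determined at time $T_1$. Lemma 1 therefore gives
$$\hat P_2[Dr]-P_e[Dr]=O_p(L^{-1}\nu^{-1/2})=O_p\big((LT)^{-1/2}\big).\tag{13}$$

**Normality.** Put
$$\beta_t=P_e[(\pi_tk_t-1)r],\qquad \zeta_t=\xi_t-g-\varepsilon_t\beta_t .$$
The vectors $\beta_t$ are predictable and bounded, and $P_e[Dr]=-N^{-1}\sum_t\varepsilon_tW_{b(t)}\beta_t$. Both pivots in (a) equal $\sqrt T\{\hat\Lambda\hat\Gamma\hat H(\tilde\theta-\theta^\star)+U\}$. By (13) and Lemma 2, this is
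$$\frac{\sqrt T}N\sum_tW_{b(t)}\zeta_t+o_p(1).$$

By (1), $\mathbb E[\xi_t\mid\mathcal H_{t-1}]=P_eh+P_e[\pi_tk_tr]=g+\beta_t$. The multiplier $\varepsilon_t$ has mean one and variance one, and is independent of $(\mathcal H_{t-1},Z_t)$. Hence $\zeta_t$ is a martingale difference, and
$$\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal H_{t-1}]=Q_t-(g+\beta_t)(g+\beta_t)^\top+\beta_t\beta_t^\top=Q_t+O(\|g\|).$$

The matrices $W_{b(t)}$ are predictable. Replace $W_{b(t)}$ by zero when its operator norm exceeds $\rho^{-1}$ or the pilot moment bound fails. This preserves predictability and changes nothing with probability tending to one. The summands then have bounded fourth moments. Fact 1, (12) and $N/T\to1$ prove (a).

**Precision.** If $h$ is consistent, then $V_h(\pi)=V(\pi)+o_p(1)$ uniformly over $\pi\ge c/2$. By Cauchy–Schwarz, $P_e[\Delta_b\|r\|^2]\le C\|\Delta_b\|_2$. Thus (10), (11) and Lemma 3 give
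$$\frac1B\sum_b\|\hat Q_b-V(p_b)\|\le\frac CB\sum_b\|\Delta_b\|_2+o_p(1)\le CR_T+o_p(1).$$
Apply Lemma 4 in each epoch with $S=V(p_b)$, decreasing $\rho$ if necessary. The lemma is deterministic, so $S$ need not be predictable. We obtain
$$\frac1B\sum_b\|W_b-V(p_b)^{-1/2}\|^2\overset p\to0,$$
which proves the equality in (b).

Each epoch is a union of windows. On the event in Assumption 4, Proposition 1 shows that $V(p_b)^{-1/2}$ dominates the average of $V(\bar\pi_j)^{-1/2}$ over those windows. These matrices are uniformly bounded, and a vanishing fraction of the windows lies outside the main stage. This proves the inequality. ∎

*Proof of Lemma 2.* The functional $\hat P_1$ is linear and positive. By Lemma 1, $\hat P_1f-P_ef=O_p(\nu^{-1/2})$ for each $f\in L_2(P_e)$. Applying this to the endpoints of finitely many brackets gives $\sup_\theta|\hat P_1m_\theta-P_em_\theta|\overset p\to0$. Separation then gives $\tilde\theta\overset p\to\theta^\star$.

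With probability tending to one, $\tilde\theta$ is interior. Taylor's theorem and the envelope give
$$0=\hat P_1\dot m_{\tilde\theta}=\hat P_1\dot m_{\theta^\star}-\{H+o_p(1)\}(\tilde\theta-\theta^\star).$$
So $\tilde\theta-\theta^\star=O_p(\nu^{-1/2})$. Using the envelope again, $\hat H-H$ and $\hat\Gamma-\Gamma$ have the same order, and
$$P_e\dot m_{\tilde\theta}+\hat H(\tilde\theta-\theta^\star)=O_p(1/\nu)=o_p(T^{-1/2}).$$
Near $\theta^\star$ we have $\|\dot m_\theta-\dot m_{\theta^\star}\|\le\|\theta-\theta^\star\|F$ for a fixed $F\in L_2(P_e)$. This and Assumption 2 give the remaining claims. ∎

*Proof of Lemma 3.* Let $\eta=1/(nL)$, so that $k_{t+1}=(1-\eta\pi_t)k_t+\eta$. Unrolling this recursion and using (9) with $\eta\ell\le1$ gives
$$0\le k_t\le1+\eta\sum_{j\ge0}e^{-\eta c(j-3\ell)}\le C .$$
A block has $L/\eta$ rounds. Summing $k_{t+1}-k_t=\eta(1-\pi_tk_t)$ over it gives the first bound. The second follows from $\langle\pi k^2\rangle_b\langle\pi\rangle_b\ge\langle\pi k\rangle_b^2$ and $\langle\pi\rangle_b\ge c/2$.

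For the third bound, sum $k_{t+1}^2-k_t^2=2\eta(k_t-\pi_tk_t^2)+O(\eta^2)$ over the block. This gives
$$\langle\pi k^2\rangle_b=\langle k\rangle_b+O(1/L).$$
The function $k_t$ changes by $O(1/L)$ over $n$ rounds. Therefore
$$\langle\pi k\rangle_b=\langle\pi^{[n]}k\rangle_b+O(1/L)=p_b\langle k\rangle_b+O(1/L+\Delta_b).$$
The left side is $1+O(1/L)$. Dividing by $p_b\ge c/2$ finishes the proof. ∎

*Proof of Lemma 4.* The matrices $W_b$ are symmetric, and
$$W_b+\frac{I-\rho^{-2}W_b^2}L\preceq W_{b+1}\preceq W_b+\frac{I-\rho^2W_b^2}L .$$
Both scalar maps $w\mapsto w+(1-\rho^{\mp2}w^2)/L$ are nondecreasing on $[\rho,\rho^{-1}]$. The first fixes $\rho$ and the second fixes $\rho^{-1}$. The eigenvalue bounds follow by induction.

Let $\Psi(W)=\operatorname{tr}(SW)+\operatorname{tr}(W^{-1})$. On the convex set $\rho I\preceq W\preceq\rho^{-1}I$, this function and its Hessian are bounded. Its gradient at $W_b$ is $G_b=S-W_b^{-2}$, and $I-W_bSW_b=-W_bG_bW_b$. Since $\operatorname{tr}(G_bW_bG_bW_b)\ge\rho^2\|G_b\|^2$, Taylor's theorem gives
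$$\Psi(W_{b+1})-\Psi(W_b)\le-\frac{\rho^2}L\|G_b\|^2+\frac CL\|\hat Q_b-S\|+\frac C{L^2}.$$
Sum over the $L^2$ blocks and divide by $L$. The inverse square root is Lipschitz on matrices with spectrum in $[\rho^2,\rho^{-2}]$, so $\|W_b-S^{-1/2}\|\le C\|G_b\|$. ∎

### B.2 Proof of Lemma 1

The functions $q_t$ are predictable, take values in $[0,1]$, and satisfy $\sum_t\pi_tq_t=\nu$ at every $(x,a)$. By (1),
$$\nu(\hat P_{\mathcal I}f-P_ef)=\sum_t\big\{(\pi_eq_tf)(Z_t)-P_e[\pi_tq_tf]\big\}$$
is a sum of martingale differences. Its second moment is at most $\mathbb E\sum_tP_e[\pi_t\pi_eq_t^2\|f\|^2]\le\nu P_e\|f\|^2$. ∎

### B.3 Proof of Proposition 1

Let $V_0=\mathbb E[\mu_e\mu_e^\top]$. Consider pairs $(z_0,z)$ of a vector and a square-integrable vector function of $(x,a)$, with squared norm $\|z_0\|^2+\mathbb E\sum_a\pi\|z\|^2$. The map
$$\mathcal L(z_0,z)=V_0^{1/2}z_0+\mathbb E\sum_a\pi_e\Sigma^{1/2}z$$
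has adjoint $y\mapsto(V_0^{1/2}y,\;\pi_e\Sigma^{1/2}y/\pi)$, so $\mathcal L\mathcal L^*=V(\pi)$. The formula for a minimum-norm solution gives
$$y^\top V(\pi)^{-1}y=\min\Big\{\|z_0\|^2+\mathbb E\sum_a\pi\|z\|^2:\ \mathcal L(z_0,z)=y\Big\}.$$
The constraint does not involve $\pi$, and the objective is affine in $\pi$. Hence $V(\pi)^{-1}$ is concave. By Fact 3, so is its square root.

Replacing $\mu$ by $h$ adds $h_e-\mu_e+(\pi_e/\pi)(\mu-h)$ to $\varphi_\pi$. This is a function of $(X,A)$ with mean zero given $X$. It is therefore orthogonal to both terms of $\varphi_\pi$. ∎

### B.4 Proof of Corollary 1

By Proposition 1 and Fact 3, $V_t^{-1/2}\preceq V(\pi_t)^{-1/2}\preceq CI$. Concavity within each window gives $\Lambda_\ell\succeq\Lambda_{\rm stab}-C(\ell/T)I$. Theorem 1 now gives (i).

Under the hypothesis of (ii), Jensen's inequality shows that $N^{-1}\sum_t\|\pi_t^{[nL^4]}-p\|_2^2\overset p\to0$. The map $\pi\mapsto V(\pi)^{-1/2}$ is Lipschitz in $\|\cdot\|_2$ on $\{\pi\ge c/2\}$, because $P_e\|\Sigma\|^2<\infty$. Apply Theorem 1 and Slutsky's lemma. ∎

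### B.5 Proof of Proposition 2

Apply Lemma 1 to $\mathbf 1_E$ and $\phi^\star\mathbf 1_E$, and sum over the cells. Together with Lemma 2, this gives
$$\max_E\big\{|\hat P_1\mathbf 1_E-P_e\mathbf 1_E|+\|\hat P_1[\phi\mathbf 1_E]-P_e[\phi^\star\mathbf 1_E]\|\big\}=O_p(\nu^{-1/2}).$$
Let $\mu_T$ be the conditional mean of $\mu$ given the partition, under $P_e$. On the retained cells, $\|h-\mu_T\|=O_p(\nu^{-1/2}\log^4T)$ uniformly. The other cells have total $P_e$-mass at most $2/\log T$, with probability tending to one. By martingale convergence, $\mu_T\to\mu$ in $L_4(P_e)$. Since $\|\mu\|^4$ is integrable, its integral over the discarded cells also tends to zero. ∎

### B.6 Proof of Proposition 3

Since $n_0=o(T)$, we have $L\to\infty$. Also $nL^5\le n_0L^{4L+1}\le T$, so (4) holds.

Let $T'$ be the largest multiple of $n_L$ not exceeding $T$. Then $T'\ge T-T/L\ge T_1$. Give sequences $(f_t)_{t\le T'}$ the squared norm $T^{-1}\sum_t\|f_t\|_2^2$. The maps $f\mapsto f^{[n_j]}$ are orthogonal projections onto decreasing subspaces, and the sequence of policies has norm at most one. By Pythagoras' theorem, on every sample path,
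$$\sum_{j=0}^{L-1}\frac1T\sum_{t\le T'}\big\|\pi_t^{[n_j]}-\pi_t^{[n_{j+1}]}\big\|_2^2\le1 .$$
The $j$th term bounds $R_T^2$ when $n=n_j$. Average over $n$. ∎

### B.7 Local alternatives

Let $P_e^T$ be the evaluation measure under a local alternative, and put $s=s_0+s_1$. Then
$$|P_e^Tf-P_ef|\le CT^{-1/2}P_e|f|.\tag{14}$$
Finite bracketing makes $P_e|m_\theta|$ bounded, so the population objective converges uniformly. By separation and local strict concavity, it has a unique maximizer $\theta_T^\star\to\theta^\star$ for large $T$. Expanding $P_e^T\dot m_{\theta_T^\star}=0$ gives $\theta_T^\star-\theta^\star=O(T^{-1/2})$ and
$$\sqrt T(\psi_T-\psi)\to\tau\dot\psi_s,\qquad \dot\psi_s=P_e[\phi^\star s]=\mathbb E_p[\varphi_ps].\tag{15}$$
The last equality holds for every policy $p$ bounded below. Indeed, both sides equal $\mathbb E[\mu_es_0]+P_e[(\phi^\star-\mu)s_1]$.

Under the alternative, Lemma 1 and (14) give $\mathbb E\|\hat P_1f-P_ef\|^2\le CP_e\|f\|^2/\nu$. Hence the rates for $\tilde\theta$ and $\hat H$, and Proposition 2, are unchanged. Expanding around $\theta_T^\star$ gives Lemma 2 with $(P_e^T,\theta_T^\star)$ in place of $(P_e,\theta^\star)$. By (14), $V_h$ changes by $o_p(1)$. The proof of Theorem 1(a) therefore applies with $P_e^T$, and the pooled estimator is valid.

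### B.8 Proof of Theorem 2

Probabilities are under $\mathcal P$ unless stated otherwise. Let $S_T=\sqrt T\hat\Lambda(\hat\psi-\psi)$. Fix $j\le J$, put $u=u_{j-1}$, and define
$$M_T=\frac1{\sqrt T}\sum_{i<j}\ \sum_{u_{i-1}T<t\le u_iT}\frac{\varphi_{p_i}(Z_t)}{\sigma(p_i)},\qquad G_T=\frac1{\sqrt T}\sum_{t>uT}\frac{\varphi_{p_j}(Z_t)}{\sigma(p_j)} .$$
We prove by induction on $j$ that, under $\mathsf D_j$, the vector $(S_T,\hat\Lambda,M_T,G_T)$ is tight and every limit point $(S,\Lambda,M,G)$ satisfies
$$\mathbb E\Lambda=\Lambda(\mathsf D_j)-\frac{\mathbb E(S-M-G)^2}{2\sigma(p_j)} .\tag{16}$$
For $j=J$ this is the theorem. For $j<J$, the hypothesis gives $\Lambda\ge\Lambda(\mathsf D_j)$ almost surely. Then (16) forces
$$S_T=M_T+G_T+o_p(1)\quad\text{under }\mathsf D_j,\tag{17}$$
which we use at the next step of the induction.

**A covariance identity.** Fix $s=s_0+s_1$ with $\dot\psi_s\ne0$. Let $\Xi_T^-$ and $\Xi_T^+$ be the sums of $s(Z_t)/\sqrt T$ over $t\le uT$ and $t>uT$.

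The summands of $(M_T,G_T,\Xi_T^-,\Xi_T^+)$ are martingale differences under any policy. Before scaling, they have bounded fourth moments. Their conditional covariances are linear and $\|\cdot\|_2$-continuous in $\pi_t$. By Fact 1, the vector has a Gaussian limit $(M,G,\Xi^-,\Xi^+)$, with covariances computed as if $p_i$ were used throughout phase $i$. In particular, by (15),
$$\mathbb E[M\Xi^+]=0,\qquad \mathbb E[M\Xi^-]=\dot\psi_s\Lambda^-,\qquad \Lambda^-:=\sum_{i<j}\frac{u_i-u_{i-1}}{\sigma(p_i)}.\tag{18}$$

Let $\Xi=\Xi^-+\Xi^+$ and $w=\mathbb E\Xi^2$. The policies cancel from the likelihood ratio of the local alternative. Expanding its logarithm gives $\tau(\Xi_T^-+\Xi_T^+)-\tau^2w/2+o_p(1)$, so Fact 2 applies.

By validity and contiguity, both $S_T$ and $S_T-\hat\Lambda\sqrt T(\psi_T-\psi)$ are tight. Taking $\tau=1$ shows that $\hat\Lambda$ is tight. Given a limit point $(S,\Lambda,M,G)$, pass to a further subsequence along which $\Xi_T^\pm$ converge jointly with it.

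By Fact 2 and validity, $S-\tau\dot\psi_s\Lambda$ is standard normal under the law with density $e^{\tau\Xi-\tau^2w/2}$, for each $\tau$. This density and its inverse have all moments. By Cauchy–Schwarz, $\Lambda$ therefore has all moments. We may then differentiate
$$\mathbb E\big[(S-\tau\dot\psi_s\Lambda)e^{\tau\Xi-\tau^2w/2}\big]=0$$
at $\tau=0$, which gives
$$\mathbb E[S\Xi]=\dot\psi_s\,\mathbb E\Lambda.\tag{19}$$

**Switching between designs.** We claim that $S-M\sim N(0,1-u)$ and that it is independent of $\Xi^-$. For $j=1$ this is just validity under $\mathsf D_1$, because $u=0$ and $M=\Xi^-=0$.

For $j\ge2$, the designs $\mathsf D_{j-1}$ and $\mathsf D_j$ agree until time $uT$. Let $\mathcal G=\mathcal H_{\lfloor uT\rfloor}$, and take any events $E_T\in\mathcal G$. Consider the design that continues as $\mathsf D_j$ on $E_T$ and as $\mathsf D_{j-1}$ otherwise. It is randomized, so $S_T$ is asymptotically standard normal under it, as it is under $\mathsf D_{j-1}$. The procedure sees only the log. Subtracting the two expectations therefore gives
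$$\mathbb E_{\mathsf D_j}[\mathbf 1_{E_T}f(S_T)]-\mathbb E_{\mathsf D_{j-1}}[\mathbf 1_{E_T}f(S_T)]\to0$$
for every bounded continuous $f$.

Choose $E_T$ according to the sign of $\mathbb E_{\mathsf D_j}[f(S_T)|\mathcal G]-\mathbb E_{\mathsf D_{j-1}}[f(S_T)|\mathcal G]$. This shows that the difference tends to zero in $L_1$. Since $M_T$ and $\Xi_T^-$ are $\mathcal G$-measurable, $(M_T,\Xi_T^-,S_T)$ has the same limit law under the two designs.

Under $\mathsf D_{j-1}$, statement (17) for $j-1$ says that
$$S_T-M_T=\frac1{\sqrt T}\sum_{t>uT}\frac{\varphi_{p_{j-1}}(Z_t)}{\sigma(p_{j-1})}+o_p(1).$$
Under that design, the summands are i.i.d., have unit variance, and are independent of $\mathcal G$. The claim follows.

**Conclusion.** The claim, (18) and (19) give
$$\dot\psi_s(\mathbb E\Lambda-\Lambda^-)=\mathbb E[(S-M)\Xi^+].$$
By truncating and recentering the two terms of $\varphi_{p_j}$, let $s$ approach $\varphi_{p_j}/\sigma(p_j)$ in mean square under $p_j$. Then $\dot\psi_s\to\sigma(p_j)$ by (15), and $\mathbb E(\Xi^+-G)^2\to0$. Since $S-M$ and $G$ both have variance $1-u$,
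$$\sigma(p_j)(\mathbb E\Lambda-\Lambda^-)=\mathbb E[(S-M)G]=1-u-\tfrac12\mathbb E(S-M-G)^2 .$$
This is (16), because $\Lambda(\mathsf D_j)=\Lambda^-+(1-u)/\sigma(p_j)$. For $J=1$ the argument used no other design, and no lower bound on the individual $\pi_t$. ∎

### B.9 Proof of Corollary 2

Sufficiency follows from Theorem 1 and Appendix B.7.

For necessity, suppose that along a subsequence $\ell/T\to\alpha>0$ and $\lfloor T/\ell\rfloor$ equals a constant $\omega$. Then $\alpha\le1/\omega$. Write $F=1/\sigma$, and choose policies $p_1,p_2\ge c_0$ with $F(p_1)>F(p_2)$. Let $\mathsf D$ use $p_1$ until time $\alpha T/2$ and $p_2$ afterwards.

Under the constant design $\mathsf D_1$ we have $\Lambda_\ell=F(p_1)=\Lambda(\mathsf D_1)$. So Theorem 2 applies to $\mathsf D$. By Proposition 1, $F^2$ is concave. Hence $\bar p=(p_1+p_2)/2$ satisfies $F(\bar p)>\{F(p_1)+F(p_2)\}/2$. Under $\mathsf D$, along the subsequence,
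$$\Lambda_\ell\to\frac{F(\bar p)}\omega+\Big(1-\frac1\omega\Big)F(p_2)>\frac{F(p_1)}{2\omega}+\Big(1-\frac1{2\omega}\Big)F(p_2)\ge\Lambda(\mathsf D).$$
Thus $\hat\Lambda\ge\Lambda_\ell-o_p(1)$ would contradict Theorem 2. ∎
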